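# How Reliably Can Large Very Dense Subgraphs Be Detected in a Stream of Edges?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the error of a streaming test for large very dense subgraphs can decrease with its memory. In the setting of Mathieu and de Rougemont, the test must reject a uniformly random, randomly labelled simple graph with Zipf degrees. It must accept every graph with the same number of edges in which more than $\delta\sqrt n$ nodes induce a density above $\gamma$. Fix $0<\gamma<1$ and $0<\delta\le\sqrt c/2$, where $c=6/\pi^2$. Allow $p$ passes and $B\ge C\log n$ bits, for a constant $C$, with $pB=o(\sqrt n)$. When edges arrive in arbitrary order, the smallest possible error $\varepsilon$ satisfies
$$\ln(1/\varepsilon)=pB\cdot\exp\Big(\big(\delta\sqrt{\gamma/c}+o(1)\big)\sqrt{\ln n}\Big).$$
When the random graph arrives in random order, and positive instances still arrive in any order, $\ln(1/\varepsilon)$ equals $pB\sqrt n$ up to a factor $O(\log^2n)$. In both cases a one-pass test that never misses needs $\Omega(\sqrt n)$ bits, and $O(\sqrt n\log^2n)$ bits suffice. The lower bounds hold even if positive instances are promised to have exactly the Zipf degrees.

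**Keywords:** dense subgraphs, streaming, power law graphs, error exponents, lower bounds.

## 1 Introduction

We ask how small the error of a streaming algorithm can be when it looks for a large very dense subgraph in a power law graph. Mathieu and de Rougemont [MR20] obtain error $o(1)$ with a Reservoir of $O(\sqrt n\log n)$ edges. The size of this error matters, because their guarantee for sliding windows adds up the false alarm probabilities of all the windows. We bound the error of every algorithm, whether or not it uses a Reservoir.

**Large very dense subgraphs.** A set $S$ of nodes is a *$\gamma$-clique* if it spans more than $\gamma\binom{|S|}2$ edges. A *Zipf graph* is a simple graph on $\{1,\dots,n\}$ with about $cn/i^2$ nodes of degree $i$, where $c=6/\pi^2$ (see Section 2.2). It has $m=\Theta(n\log n)$ edges. Let $\mu$ be the uniform distribution on Zipf graphs. Under $\mu$, the name of a node says nothing about its degree.

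**Definition 1.** A *positive stream* lists, in any order, the edges of a simple graph with $n$ nodes and $m$ edges that has a $\gamma$-clique of more than $\delta\sqrt n$ nodes.

We fix $0<\gamma<1$ and $0<\delta\le\sqrt c/2$. This is the range of $\delta$ for which [MR20] plants $\gamma$-cliques in Zipf graphs. Our lower bounds do not cover complete subgraphs.

**One-sided stochastic algorithms.** In [MR20], positive instances are worst case and negative instances are drawn from $\mu$. There are two natural ways to order the edges of the negative instance.

**Definition 2.** The *miss probability* of an algorithm is the largest probability with which it rejects a positive stream. Its *false alarm probability* is:

- in *arbitrary order*, $\mathbb E_{G\sim\mu}\max_\sigma\Pr[\text{accept }\sigma]$, where $\sigma$ ranges over the orderings of the edges of $G$;
- in *random order*, the probability of accepting a uniformly random ordering of $G\sim\mu$.

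Let $\varepsilon_{\rm arb}(p,B)$ and $\varepsilon_{\rm rnd}(p,B)$ be the infimum, over algorithms with $p$ passes and $B$ bits, of the larger of the miss and false alarm probabilities.

**Results.** Put $\kappa=\delta\sqrt{\gamma/c}$. For $B\ge C\log n$ and $pB=o(\sqrt n)$, Theorems 3 and 4 give
$$\ln\frac1{\varepsilon_{\rm arb}}=pB\,e^{(\kappa+o(1))\sqrt{\ln n}},\qquad \Omega\Big(\frac{pB\sqrt n}{\log^2n}\Big)\le\ln\frac1{\varepsilon_{\rm rnd}}\le O(pB\sqrt n).$$
The lower bounds on the error apply to the miss probability alone. They hold even if false alarms are allowed with probability $1/2$, and even if only Zipf graphs have to be accepted.

Theorem 5 treats algorithms that never miss. The memory used in [MR20] is enough for this guarantee, and for this guarantee it is optimal up to a factor $O(\log^2n)$.

**Where the exponent comes from.** A random Zipf graph has no large $\gamma$-clique, but several sets of $\delta\sqrt n$ nodes can together span as many edges as one would. The number of sets needed is $t=e^{(\kappa+o(1))\sqrt{\ln n}}$. An algorithm can cut the stream into slightly fewer than $t$ windows and reuse its memory in each. Conversely, an adversary can present slightly more than $t$ such sets one after the other. Renaming the nodes separately in each part stacks these sets into a $\gamma$-clique. We show that this can be done without changing any degree, and that it goes unnoticed with probability $e^{-O(pB)}$ per part.

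**Plan of the paper.** Section 2 reviews earlier work and tools. Section 3 describes the edges between nodes of large degree under $\mu$. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 considers algorithms that never miss.

## 2 Preliminaries

We write $L=\ln n$ and $s=\lfloor\delta\sqrt n\rfloor+1$, and we assume that $n$ is large. By averaging, a $\gamma$-clique with at least $s$ nodes contains one with exactly $s$ nodes. *Almost surely* means with probability $1-o(1)$. Implicit constants may depend on all fixed parameters.

Edges are unordered pairs. An algorithm knows $n$ and $m$, has at most $2^B$ states, and answers according to its last state. In the lower bounds it may also use, for free, the pass number, the position in the stream and a random string.

### 2.1 Dense subgraphs and small errors in streams

Space lower bounds with worst-case negative instances are known for the densest subgraph [BKV12] and for cliques [HSSW12, BLS+18], with stronger bounds for deterministic algorithms [D26]. The $\Omega(\sqrt n)$ bound stated in [MR20] is of this type. Its negative instances are forests, so it does not constrain one-sided stochastic algorithms. Garg, Hastings, Pabbaraju and Sharan [GHPS26] consider bicliques planted in homogeneous random graphs, with constant error.

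The closest work on small errors is by Kamath, Price and Woodruff [KPW21]; see also [SWZ26]. For heavy hitters and frequency moments, they prove space bounds that grow linearly with $\log(1/\varepsilon)$ until they reach a deterministic bound. We borrow their idea of a planted structure that survives when a constant fraction of it is missing. Their negative instances are designed for the reduction. Ours are imposed by $\mu$, and the structure of $\mu$ determines the trade-off.

Our algorithm counts the occurrences of a node after a sampled position, as in [AMS99]. It restarts in each window, as do algorithms for the needle problem (see [LZ23]).

### 2.2 Power law graphs

The degree sequence of [MR20] has $\lfloor D^2/i^2\rfloor$ nodes of degree $i$ for each $i\ge2$, where $D^2=(c+o(1))n$. The other nodes have degree 1, except possibly one of degree 0. Let $d_v$ be the degree of $v$, and let $M=2m$. Note that
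$$d_v\le D,\qquad s\le(1/2+o(1))D,\qquad \gamma s^2\sim\kappa^2D^2.$$

**Lemma 1.** *For $1\le x\le D$, there are $O(D^2/x)$ nodes of degree at least $x$, and their degrees sum to $D^2(\ln(D/x)+O(1))$. In particular $M\sim D^2L/2$. The $s$ largest degrees are all at least $0.6D$.*

*Proof.* Sum $D^2/i^2$ and $D^2/i$ over $x\le i\le D$. The floors and the nodes of degree 1 change the second sum by $O(D^2)$. Every degree from 2 to $D$ occurs, and those up to $D/\sqrt2$ occur at least twice. So at least $(0.4+0.107)D-O(1)>s$ nodes have degree at least $0.6D$. ∎

### 2.3 Two tools

The first is a consequence of Borell's reverse hypercontractive inequality.

**Theorem 1** (from [MORSS06]). *Let $x$ be uniform in $\{0,1\}^r$, and obtain $y$ by flipping each bit of $x$ independently with probability $\eta\in(0,1/2)$. If $\mathcal X,\mathcal Y\subseteq\{0,1\}^r$ both have density $\alpha$, then $\Pr[x\in\mathcal X,\ y\in\mathcal Y]\ge\alpha^{1/\eta}$.*

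Replacing $\mathcal Y$ by its antipodal image gives the same bound when bits are flipped with probability $1-\eta$.

**Theorem 2** (from [PS89]; see [K96] for this form). *Consider a 4-uniform hypergraph in which each vertex is in at most $\Delta$ hyperedges and each pair of vertices is in $o(\Delta)$ hyperedges, with $\Delta\to\infty$. Its hyperedges can be partitioned into at most $(1+o(1))\Delta$ matchings.*

## 3 Edges between nodes of large degree

In this section $G\sim\mu$, and we condition on the degree of every node. The *weight* of a set $P$ of pairs of nodes is $w(P)=\sum_{uv\in P}d_ud_v/M$.

### 3.1 Counting edges in the uniform model

The next bound uses the switching method of McKay [M81].

**Lemma 2.** *There is a constant $C_0$ such that, for every set $P$ of pairs and every integer $1\le j\le D^2$,*
$$\Pr\big[\,|E(G)\cap P|\ge(1+C_0/L)\,w(P)+j\,\big]\le e^{-j/L}.$$

*Proof.* Let $F$ be a set of fewer than $D^2$ pairs, and let $uv\notin F$. In a graph containing $F$ and $uv$, choose an oriented edge $(x,y)$ outside $F$, with $x$ outside the closed neighbourhood of $u$ and $y$ outside that of $v$. There are at least $M-2D^2-2D(D+1)$ choices. Replacing $uv,xy$ by $ux,vy$ gives a simple graph with the same degrees that contains $F$. Each graph arises in at most $d_ud_v$ ways. Hence
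$$\Pr[uv\in E(G)\mid F\subseteq E(G)]\le\theta\,d_ud_v/M,\qquad\theta=1+O(1/L).$$
So $N=|E(G)\cap P|$ satisfies $\mathbb E[N(N-1)\cdots(N-j+1)]\le(\theta w(P))^j$. Markov's inequality gives $\Pr[N\ge e^{1/L}\theta w(P)+j]\le e^{-j/L}$. ∎

Let $P_T$ be the set of pairs $uv$ with $d_ud_v\ge D^2/T$. For $a>0$, put $\gamma_a=\gamma a^2/\kappa^2$.

**Lemma 3.** *If $\ln T=(a+o(1))\sqrt L$, then $w(P_T)=(\gamma_a+o(1))\binom s2$. The pairs of $P_T$ with an endpoint of degree above $D/L$ have weight $o(s^2)$.*

*Proof.* By Lemma 1,
$$w(P_T)=\frac{D^2}{2M}\sum_{u:\,d_u\ge D/T}d_u\Big(\ln\frac{Td_u}D+O(1)\Big),$$
and
$$\sum_{u:\,d_u\ge D/T}d_u\ln\frac{Td_u}D=\int_{D/T}^D\Big(\sum_{u:\,d_u\ge x}d_u\Big)\frac{dx}x=D^2\Big(\frac{\ln^2T}2+O(\ln T)\Big).$$
Thus $w(P_T)\sim D^4\ln^2T/(4M)\sim a^2D^2/2\sim\gamma_a\binom s2$. The pairs in the second statement have weight $O(D^2\ln L)\cdot O(D^2\ln T)/M=o(D^2)$. ∎

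### 3.2 How many sets span $\gamma\binom s2$ edges?

Fewer than $e^{(\kappa-o(1))\sqrt L}$ sets are not enough, even if they are larger by a logarithmic factor.

**Lemma 4.** *Fix $a,C_1>0$, and let $t=\lceil e^{a\sqrt L}\rceil$. With probability $1-\exp(-n^{1-o(1)})$, any $t$ sets of at most $C_1DL$ nodes each span, in total, at most $(\gamma_a+o(1))\binom s2$ distinct edges.*

*Proof.* Let $T=tL^3$ and $j=\lceil D^2/(tL)\rceil$. Apply Lemma 2 to $P_T$. For each set $U$ of at most $C_1DL$ nodes, apply it also to the pairs inside $U$ that are not in $P_T$. The total failure probability is at most $n^{O(DL)}e^{-j/L}=\exp(-n^{1-o(1)})$.

Outside this event, $P_T$ contains at most $(\gamma_a+o(1))\binom s2$ edges by Lemma 3. The other pairs inside a set $U$ have weight at most $|U|^2D^2/(TM)=O(D^2/(tL^2))$, so they contain $O(j)$ edges. Over $t$ sets this adds $O(D^2/L)=o(s^2)$ edges. ∎

For the converse, fix $a>0$, let $T=e^{a\sqrt L}$, and define three disjoint sets:

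- $S$, a set of $s$ nodes with the largest degrees;
- $W$, the nodes with $D/T\le d_v\le D/L$;
- $X$, the nodes with $d_v<D/T$.

**Lemma 5.** *Almost surely, both of the following hold.*

1. *Each node of $S$ has at least $0.55D$ neighbours in $X$, and $S$ spans $o(s^2)$ edges.*
2. *$G[W]$ contains $O(T\ln T)$ edge-disjoint subgraphs, called pieces, each with at most $s$ nodes. They have $(\gamma_a+o(1))\binom s2$ edges in total, and their maximum degrees sum to $O(s)$.*

*Proof.* We apply Lemma 2 with $j=\lceil L^3\rceil$ to polynomially many sets of pairs. Almost surely all these bounds hold.

The pairs joining a given node of $S$ to nodes outside $X$ have weight $D\cdot O(D^2\ln T)/M=o(D)$. Since the degree of that node is at least $0.6D$, the first statement follows.

Let $P$ be the set of pairs of $P_T$ inside $W$, and let $H=E(G)\cap P$. For $u\in W$, let $P_u$ be the pairs of $P$ at $u$, and let $P'_u$ be all other pairs at $u$. Their weights sum to at most $d_u$, and together they contain exactly $d_u$ edges. The upper bounds for $P_u$ and $P'_u$ therefore give
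$$|\deg_H(u)-w(P_u)|=O(d_u/L+L^3)=O(d_u/L).$$
These errors sum to $O(D^2\ln T/L)=o(s^2)$. By Lemma 3, $|H|=(\gamma_a+o(1))\binom s2$.

Sort $W$ by decreasing degree and cut it into groups $W_1,W_2,\dots$ of $\lfloor s/2\rfloor$ nodes, the last possibly smaller. By Lemma 1, the nodes of $W_i$ have degree $O(D/i)$. For $i\le i'$, let the piece $H_{i,i'}$ consist of the edges of $H$ with one end in $W_i$ and the other in $W_{i'}$. It is empty unless $ii'=O(T)$, so there are $O(T\ln T)$ nonempty pieces.

The pairs from a node of either group to the other group have weight $O(D/(ii'L))$. Since $D/(ii'L)\gg L^3$, the maximum degree of the piece is also $O(D/(ii'L))$. The sum over all pieces is $O(D\ln^2T/L)=O(s)$. ∎

## 4 Detection with small error

**Theorem 3.** *There is a constant $C$ such that the following hold when $B\ge C\log n$ and $pB\le\sqrt n$.*

1. *For each fixed $0<a<\kappa$, $\ \varepsilon_{\rm arb}(p,B)\le\exp\big(-\Omega(pB\,e^{a\sqrt L}/L^2)\big)$.*
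2. *$\varepsilon_{\rm rnd}(p,B)\le\exp\big(-\Omega(pB\sqrt n/L^2)\big)$.*

The algorithm uses a constant $0<\eta\le\gamma/20$ and an integer $t\le\eta s$. Cut the stream into $t$ windows of $b=\lceil m/t\rceil$ positions, padding the end with blanks. Let $h=\lfloor\eta s/t\rfloor$. An edge is *heavy* if each of its endpoints occurs in at least $h$ later edges of the same window. Let $N$ be the number of heavy edges.

> **Algorithm Windows$(t,k,\eta)$**
>
> - In each window of each pass, choose $k$ independent uniform positions.
> - Store the edge at each chosen position, and count the later occurrences of its two endpoints in the window.
> - At the end of the window, add the number of heavy samples to a counter $Y$, and discard the samples.
> - Accept iff $Y\ge\tau$, where $\tau=\frac{pk}b\big(\gamma\binom s2-2\eta s^2\big)$.

The algorithm uses $O(k\log n)$ bits, so we take $k=\Theta(B/L)$. The counter $Y$ is a sum of independent indicators with total mean $pkN/b$, and $\tau=\Theta(pBt/L^2)$. By the Chernoff bounds, with probability $1-e^{-\Omega(\tau)}$ the algorithm
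$$\text{accepts if }N\ge\gamma\tbinom s2-\eta s^2,\qquad\text{and rejects if }N\le\gamma\tbinom s2-3\eta s^2.\tag{1}$$
It remains to estimate $N$.

### 4.1 Analysis for positive streams

Take a $\gamma$-clique with $s$ nodes. If one of its edges is not heavy, that edge is among the last $h$ edges of its window at one of its endpoints. There are at most $sth\le\eta s^2$ such edges, so the first case of (1) holds.

### 4.2 Analysis in the uniform case

**Arbitrary order.** Take $t=\lceil e^{a\sqrt L}\rceil$. Since $\gamma_a<\gamma$, we may take $\eta=(\gamma-\gamma_a)/20$. The heavy edges of a window join nodes that occur at least $h$ times in it, and there are at most $2b/h=O(DL)$ such nodes. By Lemma 4, with probability $1-\exp(-n^{1-o(1)})$, every ordering of $G$ has $N\le(\gamma_a+o(1))\binom s2$. This is the second case of (1). As $\tau\le n^{1/2+o(1)}$, the first part of Theorem 3 follows.

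**Random order.** Take $\eta=\gamma/20$ and $t=\lfloor\eta s\rfloor$, so that $h=1$ and $b=\Theta(DL)$. Call a node *small* if its degree is at most $D/L^2$. The pairs with no small endpoint have weight $O((D^2\ln L)^2/M)=o(s^2)$. By Lemma 2 with $j=\lceil\eta s^2\rceil$,
$$\Pr[\text{more than }2\eta s^2\text{ edges have no small endpoint}]\le e^{-\Omega(n/L)}.\tag{2}$$

Now reveal the stream from its end. Suppose $r$ edges remain unrevealed. The next edge shares a small node with a revealed edge of its window with probability at most $\min(1,A/r)$, where $A=2bD/L^2=\Theta(D^2/L)$. The number of such edges is therefore dominated by a sum of independent indicators of total mean $O(A\ln(m/A))=o(s^2)$. It exceeds $\eta s^2$ with probability $e^{-\Omega(n)}$.

Every heavy edge with a small endpoint is counted in this way. So $N\le3\eta s^2$ with probability $1-e^{-\Omega(n/L)}$, and the second case of (1) holds. As $\tau=O(n/L^2)$, Theorem 3 is proved. ∎

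## 5 Error lower bounds

**Theorem 4.** *Fix $a>\kappa$. There is a constant $c_1>0$ such that the following hold for every algorithm with $p$ passes and $B\ge\log_2n$ bits, where $pB\le c_1\sqrt n$.*

1. *If its false alarm probability in arbitrary order is at most $1/2$, it rejects some positive stream with probability at least $\exp\big(-O(pB\,e^{a\sqrt L}\sqrt L)\big)$.*
2. *If its false alarm probability in random order is at most $1/2$, it rejects some positive stream with probability at least $\exp(-O(pB\sqrt n))$.*

*In both cases the positive stream is that of a Zipf graph.*

Letting $a$ tend to $\kappa$ in Theorems 3 and 4 gives the exponent announced in the introduction.

**Corollary 1.** *If $B\ge C\log n$ and $pB=o(\sqrt n)$, then $\ln(1/\varepsilon_{\rm arb}(p,B))=pB\,e^{(\kappa+o(1))\sqrt{\ln n}}$.*

We first reduce Theorem 4 to a combinatorial construction, and then give one construction for each order.

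### 5.1 Swapping names inside blocks

Cut a stream $\sigma$ into consecutive blocks $\sigma_1,\dots,\sigma_t$ of any lengths. For each $i$, let $\Pi_i$ be a set of at most $s$ pairwise disjoint transpositions of nodes. Given subsets $A_i\subseteq\Pi_i$, let $\sigma^A$ be the stream obtained by applying the transpositions of $A_i$ inside block $i$ only, for each $i$.

**Definition 3.** These data form an *$\eta$-planting system* for $\sigma$ if $\sigma^A$ is a positive stream of a Zipf graph whenever $|\Pi_i\setminus A_i|\le2\eta s$ for all $i$.

For a permutation $\pi$ of the nodes, let $\pi(\sigma)$ be the renamed stream.

**Lemma 6.** *Fix $0<\eta<1/2$. Suppose that $\sigma$ has an $\eta$-planting system with $t\le n$ blocks. Suppose that an algorithm with $B\ge\log_2n$ and $pB\le\eta^2s/20$ rejects $\pi(\sigma)$ with probability at least $1/4$, for uniform $\pi$. Then it rejects some positive stream of a Zipf graph with probability at least $\frac18e^{-4pBt/\eta}$.*

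*Proof.* Put each transposition of each $\Pi_i$ in $A_i$ independently with probability $1-\eta$. Let $g_i$ be the product of the transpositions in $A_i$. Block $i$ of $\pi(\sigma^A)$ is then $(\pi g_i)(\sigma_i)$.

Fix the random string of the algorithm. A *record* $q$ consists of an entry state and an exit state for each pass, so there are at most $2^{2pB}$ records. Let $R_{i,q}$ be the set of contents of block $i$ that, in each pass, lead from the entry state of $q$ to its exit state. Let $\beta=2^{-2pB}/(8t)$. Call $\pi$ *bad for $(i,q)$* if
$$\pi(\sigma_i)\in R_{i,q}\qquad\text{and}\qquad\Pr_{A_i}\big[(\pi g_i)(\sigma_i)\in R_{i,q}\big]<\beta^{1/\eta}.$$

We claim that $\pi$ is bad for $(i,q)$ with probability at most $\beta$. Let $\Gamma_i$ be the group generated by $\Pi_i$, and condition on the coset $\pi\Gamma_i$. The transpositions are disjoint, so the coset is a cube $\{0,1\}^{|\Pi_i|}$ on which $\pi$ is uniform. Multiplication by $g_i$ flips each coordinate with probability $1-\eta$. Let $\mathcal X$ be the set of bad permutations in the coset, and let $\alpha$ be its density. Then
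$$\alpha^{1/\eta}\le\Pr[\pi\in\mathcal X,\ \pi g_i\in\mathcal X]\le\Pr\big[\pi\in\mathcal X,\ (\pi g_i)(\sigma_i)\in R_{i,q}\big]\le\beta^{1/\eta}.$$
The first inequality is Theorem 1, and the other two use the two conditions in the definition of bad. This proves the claim.

By a union bound, $\pi$ is bad for some $(i,q)$ with probability at most $1/8$. So with probability at least $1/8$ over $\pi$ and the random string, the algorithm rejects $\pi(\sigma)$ and $\pi$ is bad for no $(i,q)$. Fix such an outcome, and let $q_i$ be the record of this run on block $i$.

Since $8t\le2^{2B}$, we have $\beta^{1/\eta}\ge e^{-3pB/\eta}$. By the Chernoff bound, $|\Pi_i\setminus A_i|>2\eta s$ with probability at most $e^{-\eta s/3}$. Using $pB\le\eta^2s/20$, we get
$$\Pr_{A_i}\big[(\pi g_i)(\sigma_i)\in R_{i,q_i}\ \text{ and }\ |\Pi_i\setminus A_i|\le2\eta s\big]\ge e^{-3pB/\eta}-e^{-\eta s/3}\ge e^{-4pB/\eta}.$$
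These $t$ events are independent. When they all hold, $\pi(\sigma^A)$ is a positive stream of a Zipf graph. By induction over passes and blocks, the run on it has the same state at every block boundary as the run on $\pi(\sigma)$, so it rejects.

Thus $\pi(\sigma^A)$ is positive, Zipf and rejected with probability at least $\frac18e^{-4pBt/\eta}$. The pair $(\pi,A)$ is independent of the random string, so some fixed value of it achieves this bound. ∎

### 5.2 Planting in arbitrary order

Stacking the pieces of Lemma 5 on $S$ could create repeated edges and change degrees. The construction prevents both, for every choice of the sets $A_i$.

**Lemma 7.** *Fix $a$ with $\gamma<\gamma_a<1$, and let $T=e^{a\sqrt L}$. There is a constant $\eta>0$ such that, almost surely, some ordering of $G\sim\mu$ has an $\eta$-planting system with $O(T\ln T)$ blocks.*

*Proof.* Assume the conclusions of Lemma 5. Choose a constant $K$ such that $\gamma'=\gamma_a(1-\gamma_a^K)>\gamma$. We maintain a set $Q$ of *reserved* pairs, initially $E(G)$.

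*Step 1: mapping the pieces into $S$.* Make a list in which each piece appears $K$ times. For the $i$-th entry, choose a uniformly random injection $f_i$ from the nodes of the piece into $S$. Let $F_i$ consist of the edges $uv$ of the piece that belong to no earlier $F_{i'}$ and for which none of
$$f_i(u)f_i(v),\qquad f_i(u)\,v,\qquad u\,f_i(v)\tag{3}$$
is reserved. Then reserve the pairs (3) for all $uv\in F_i$. These pairs are all distinct, because $f_i$ is injective and $S\cap W=\emptyset$.

Throughout this step, $Q$ contains at most $(\gamma_a+o(1))\binom s2$ pairs inside $S$. It also contains at most $2d_v=o(s)$ pairs at each $v\in W$. Given the past, an edge that is still unassigned therefore fails at a given attempt with probability at most $\gamma_a+o(1)$. Each edge has $K$ attempts. By linearity of expectation, we can fix the injections so that
$$\sum_i|F_i|\ge(\gamma'-o(1))\tbinom s2.$$

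*Step 2: balancing the degrees.* Block $i$ starts as $F_i$. For each node $v$ of $F_i$, let $z=f_i(v)$ and repeat the following $\deg_{F_i}(v)$ times. Choose an edge $zx$ of $G$, not yet in any block, such that $x\in X$ and $vx$ is not reserved. Add $zx$ to block $i$, and reserve $vx$.

Such an edge always exists. The total number of edges requested from $z$ is the number of pairs inside $S$ reserved at $z$ in Step 1, which is less than $s$. At most $3d_v\le3D/L$ pairs at $v$ are ever reserved. Finally, $z$ has at least $0.55D>s+3D/L$ neighbours in $X$.

Let $\Pi_i$ consist of the transpositions $(v\ \,f_i(v))$ for the nodes $v$ of $F_i$. They are disjoint, and there are at most $s$ of them. Put all remaining edges of $G$ in a last block with no transpositions. Order each block arbitrarily to obtain $\sigma$.

*Step 3: verification.* In block $i$, the nodes $v$ and $f_i(v)$ both have degree $\deg_{F_i}(v)$. Hence every node has the same degree in $\sigma^A$ as in $G$.

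An edge $uv\in F_i$ either stays or becomes one of its pairs (3). An edge $zx$ of Step 2 either stays or becomes its pair $vx$. Each of these new pairs lies outside $E(G)$ and was reserved for one edge only. So $\sigma^A$ lists a simple graph, which is a Zipf graph.

An edge $uv\in F_i$ lands inside $S$ when the transpositions of both $u$ and $v$ are applied. Omitting one transposition of $\Pi_i$ loses at most as many edges as the maximum degree of the piece. If at most $2\eta s$ are omitted in each block, the total loss is at most $2\eta s\cdot K\cdot O(s)$. For a small enough constant $\eta$, the set $S$ is a $\gamma$-clique of $\sigma^A$. ∎

### 5.3 Planting in random order

**Lemma 8.** *There is a constant $\eta>0$ such that, with probability at least $0.9$, a random ordering of $G\sim\mu$ has an $\eta$-planting system with $O(\sqrt n)$ blocks.*

*Proof.* Assume the first conclusion of Lemma 5, with $a=1$. For each $z\in S$, fix a set $E_z$ of $d=\lceil0.55D\rceil$ edges from $z$ to $X$. Let $\zeta=(1-\gamma)/100$ and $t=\lceil D/\zeta\rceil$. Generate the random order by sending each edge to an independent uniform block among $t$, and then shuffling each block.

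An edge is *lonely* if it shares no node with another edge of its block. A *switch* is a pair of distinct lonely edges $zx\in E_z$ and $z'x'\in E_{z'}$ in the same block, such that neither $zz'$ nor $xx'$ is an edge of $G$. Inside that block, the transposition $(x\ z')$ turns these two edges into $zz'$ and $xx'$, and changes nothing else.

Form a 4-uniform hypergraph whose vertices are pairs of nodes, with a hyperedge $\{zx,z'x',zz',xx'\}$ for each switch. A block has at most one lonely edge at each node, so any two vertices lie in at most two common hyperedges. Let $\Delta=(1+1/L)d^2/t=\Theta(D)$. With probability $1-n^{-\omega(1)}$, all degrees in the hypergraph are at most $\Delta$, by the Chernoff bound and the following observations.

- The degree of $zz'$ is at most the number of edges of $E_{z'}$ in blocks that meet $E_z$. This is dominated by $\mathrm{Bin}(d,d/t)$.
- The degree of $zx$ is at most the number of other edges of $\bigcup_{z'}E_{z'}$ in its block. This is dominated by $\mathrm{Bin}(sd,1/t)$, and $s\le d$.
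- The degree of $xx'$ is at most $d_x=o(D)$.

Let $Z$ be the number of switches. The set $S$ spans $o(s^2)$ edges, and the nodes of $X$ have degree $o(D)$. So there are $(1-o(1))\binom s2d^2$ pairs $zx\in E_z$, $z'x'\in E_{z'}$ with four distinct nodes and with $zz',xx'\notin E(G)$. Each is a switch with probability at least $(1-4D/t)/t$. Hence
$$\mathbb E Z\ge(1-4\zeta-o(1))\tbinom s2\Delta.$$
When the degree bounds hold, $Z\le\binom s2\Delta$. The event that they fail contributes $o(1)$ to $\mathbb EZ$. Apply Markov's inequality to $\binom s2\Delta-Z$ on the event that they hold. With probability at least $0.92-o(1)$, the degree bounds hold and $Z\ge(1-50\zeta)\binom s2\Delta$.

Theorem 2 then gives a matching of at least
$$(1-50\zeta-o(1))\tbinom s2=\big(\tfrac{1+\gamma}2-o(1)\big)\tbinom s2$$
switches. Let $\Pi_i$ contain one transposition for each switch of the matching in block $i$. These switches use distinct lonely edges, so the transpositions are disjoint and there are at most $s/2$ of them.

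Applying any of these transpositions preserves all degrees. It also keeps the graph simple, because the new pairs are distinct and lie outside $E(G)$. Each applied transposition adds an edge inside $S$, and at most $2\eta st=O(\eta s^2)$ are omitted. For a small enough constant $\eta$, the set $S$ becomes a $\gamma$-clique. ∎

*Proof of Theorem 4.* Decreasing $a$ only strengthens the first part, so assume $\gamma_a<1$. Let $\rho(G)$ be the smallest rejection probability over the orderings of $G$. Since $\mu$ is invariant under renaming, $\mathbb E_G\mathbb E_\pi\,\rho(\pi(G))\ge1/2$. So some $G$ satisfying the conclusion of Lemma 7 has $\mathbb E_\pi\,\rho(\pi(G))\ge1/4$. Apply Lemma 6 to its ordering.

For the second part, the law of the randomly ordered stream $\sigma$ is also invariant under renaming. So $\pi(\sigma)$ is rejected with probability at least $1/2$ on average over $\sigma$. By Lemma 8, this probability is at least $1/4$ for some $\sigma$ that has a planting system with $O(\sqrt n)$ blocks. Apply Lemma 6 again. ∎

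## 6 Algorithms that never miss

When an algorithm with miss probability zero rejects, it certifies that the graph has no large very dense subgraph.

**Theorem 5.**

1. *Suppose that an algorithm with $p$ passes and $B\ge\log_2n$ bits never rejects a positive stream of a Zipf graph, and that its false alarm probability in random order is at most $1/2$. Then $pB=\Omega(\sqrt n)$.*
2. *There is a deterministic one-pass algorithm with $O(\sqrt n\log^2n)$ bits that accepts every positive stream and has false alarm probability $e^{-\Omega(n/\log n)}$ in arbitrary order.*

For one pass, the condition $B\ge\log_2n$ can be dropped by padding the memory. The lower bound also applies in arbitrary order, where the false alarm probability is at least as large.

*Proof.* If $pB\le c_1\sqrt n$, Theorem 4 gives a positive stream of a Zipf graph that is rejected with positive probability. This proves the first part.

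For the second, let $\eta=\gamma/20$. Run the Misra–Gries algorithm [MG82] on the sequence of endpoints, with $\lceil M/(\eta s)\rceil=O(\sqrt n\log n)$ counters. At all times, its estimate for a node is at most the number of occurrences so far, and at least that number minus $\eta s$. Count the edges whose two endpoints both have estimate at least $\eta s$ just after the edge is read. Accept iff this count exceeds $2\eta s^2$.

An edge that is not counted is among the first $2\eta s$ edges at one of its endpoints. On a positive stream the count is therefore at least $\gamma\binom s2-2\eta s^2>2\eta s^2$. In any order, a counted edge joins two nodes of degree at least $\eta s$, so it has no small endpoint. Inequality (2) then bounds the false alarm probability. ∎
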